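# WALKS WITH ALMOST LINEARLY MANY LONG STEPS ON JUMP SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A long step on a jump system $J\subseteq\mathbb Z^n$ is a move of arbitrary length in a direction $\pm\chi_u$ or $\pm\chi_u\pm\chi_v$. The greedy algorithm of Shioura and Tanaka (2007) joins any two points of $J$ by $O(n^2)$ long steps. We ask how many are needed. We prove that any two points of a jump system are joined by a componentwise monotone walk with $n\cdot2^{O(\sqrt{\log n\log\log n})}=n^{1+o(1)}$ long steps, where the exponent $1$ is optimal. On a finite jump system, a bound of the same form holds for reaching a minimizer of a linear function without ever increasing it. On bisubmodular polytopes, with real step lengths, $O(n\log^3n)$ steps suffice, which improves Fujishige's bound $\lfloor n^2/4\rfloor$ for base polytopes. Steps need not be maximal, and the results concern existence rather than running time. The main tool is that every bisubmodular polytope, and so every matroid, has a fractional form of strong base orderability up to a factor $O(\log^2n)$.

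**Key words.** jump system, bisubmodular polyhedron, base polyhedron, exchange distance, strongly base orderable matroid

**AMS subject classifications.** 90C27, 52B40, 05B35, 90C10

## 1. Introduction

Jump systems, due to Bouchet and Cunningham [4], include the bases of matroids, the integer points of integral base polyhedra, and the degree sequences of the subgraphs of a graph. Their exchange axiom leads from one point to another by moves that change at most two components. The number of these moves grows with the distance between the points. Algorithms therefore repeat a move many times at once, which we call a *long step*. This paper studies the following question for a ground set of size $n$.

- (Walk) How many long steps are needed to travel between two points of a jump system?

### 1.1. Long-Step Walks

Shioura and Tanaka [20] implemented the greedy algorithm on a jump system as a sequence of $O(n^2)$ line searches. Their procedure joins any two points by at most $n(n+1)/2$ long steps (Proposition 2.5). For base polyhedra, Fujishige [9] gives the bound $\lfloor n^2/4\rfloor$. Both walks are monotone in every component. On the other side, $n/2$ steps are needed if the two points differ in every component. We know of no earlier subquadratic upper bound, even for base polytopes.

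Other kinds of walks have received more attention. Minamikawa [15] counts the unit moves of greedy algorithms on jump systems. Cardinal and Steiner [6] study shortest edge paths on polymatroids; such paths can have quadratic length, as on the permutohedron. Circuit walks use maximal steps in a larger set of directions. Natura's polynomial bound [16] for them is in terms of the number of constraints, which may be exponential here.

We determine the exponent in (Walk). In Section 4 we prove that the following numbers of long steps suffice:

- $O(n\log^3n)$, for a monotone walk with real step lengths between two points of a bisubmodular polytope (Theorem 4.1);
- $n^{1+o(1)}$, for a monotone walk between two points of an arbitrary jump system (Theorem 4.3);
- $n^{1+o(1)}$, for a walk from any point of a finite jump system to a minimizer of a linear function, along which the function never increases (Theorem 4.5).

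We do not analyze the time needed to find these walks. Whether $O(n)$ steps always suffice remains open.

### 1.2. Approximate Strong Base Orderability

Strong base orderability of a matroid [19, Section 42.6c] says that the difference of two bases splits into exchanges that can be performed independently of each other. Kobayashi [12] extended this property to jump systems. It is a real restriction, and already fails for the graphic matroid of $K_4$.

In Section 3 we show that an approximate version always holds. The difference of two points of a bisubmodular polytope splits into $O(n)$ weighted exchanges. Starting from the midpoint, these can be performed independently, in either direction, once they are shortened by a factor $O(\log^2n)$.

The proof rests on an inequality for bisubmodular functions (Theorem 3.3) and borrows several ideas. Averaging over random functions of given sets is modeled on Razborov's bound for submodular complexity measures [17]. Lemma 3.4 is a signed analogue of the random-set bound of Feige, Mirrokni, and Vondrák [8], with a proof in the style of the double greedy algorithm [5]. The decomposition into scales follows the embeddings of the earth mover's distance in [7, 10]. The reduction to $O(n)$ exchanges applies a theorem of Lau, Wang, and Zhou [13], which builds on [3, 11, 18].

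## 2. Preliminaries on Jump Systems and Bisubmodular Polytopes

Let $V$ be a finite set with $n=|V|\ge2$, and let $\chi_u$ and $\chi_X$ denote characteristic vectors. We write $x(X)=\sum_{v\in X}x(v)$, and $x|_X$ for the vector equal to $x$ on $X$ and zero elsewhere. The smallest box containing $x$ and $y$ is denoted by $[x,y]$. Logarithms are to base 2. Put
$$N_1=\{\pm\chi_u\mid u\in V\},\qquad R=N_1\cup\{\pm\chi_u\pm\chi_v\mid u\ne v\},\qquad \mathcal S=\{0,\pm1\}^V .$$
The $2n^2$ members of $R$ are called *roots*. An integer vector of $\ell_1$-norm at most 2 is zero, a root, or twice a root.

Let $\operatorname{inc}(x,y)=\{s\in N_1\mid \|x+s-y\|_1=\|x-y\|_1-1\}$. A nonempty set $J\subseteq\mathbb Z^V$ is a *jump system* if, for all $x,y\in J$ and $s\in\operatorname{inc}(x,y)$, either $x+s\in J$ or $x+s+t\in J$ for some $t\in\operatorname{inc}(x+s,y)$. We call the passage from $x$ to this new point an *exchange toward $y$ with $s$*. Reflections of coordinates and nonempty intersections with integral boxes preserve jump systems [4]. In particular, so does fixing some components.

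For a nonempty polytope $P$, put $h_P(w)=\max\{w^Tq\mid q\in P\}$. We call $P$ *bisubmodular* if each of its edges is parallel to a root. For $a,b\in\mathcal S$, define $a\sqcup b$ as the componentwise sign of $a+b$. Define $a\sqcap b$ to equal $a$ where $a$ and $b$ agree, and zero elsewhere.

**Proposition 2.1** ([1, 2]). *A nonempty polytope $P$ is bisubmodular if and only if $P=\{q\mid a^Tq\le h_P(a)\ (a\in\mathcal S)\}$ and*
$$h_P(a\sqcap b)+h_P(a\sqcup b)\le h_P(a)+h_P(b)\qquad(a,b\in\mathcal S).$$

If $\mathbf 0\in P$, then $h_P\ge0$, and hence
$$\max\{h_P(a\sqcap b),\,h_P(a\sqcup b)\}\le h_P(a)+h_P(b).\tag{2.1}$$

**Proposition 2.2.** *Let $J$ be a finite jump system.*

(i) ([4]) *$\operatorname{conv}(J)$ is bisubmodular.*

(ii) ([14, Theorem 5.1]; see the proof of [20, Lemma 4.20]) *An integral box with all side lengths positive meets $J$ if it meets $\operatorname{conv}(J)$.*

Faces, translates, and reflections of bisubmodular polytopes are bisubmodular, as are sums of segments parallel to roots.

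**Lemma 2.3.** *Let $P$ be bisubmodular.*

(i) *A nonempty intersection of $P$ with a box is bisubmodular.*

(ii) *If $\Pi$ is a family of disjoint subsets of $V$, then the image of $P$ under $q\mapsto(q(K)\mid K\in\Pi)$ is bisubmodular.*

*Proof.* (i) It suffices to impose one bound on one component $v$. A new edge lies in a two-dimensional face of $P$, whose direction space is spanned by roots $r,r'$. The edge is parallel to one of $r$, $r'$, $r\pm r'$ whose $v$-component vanishes, and this vector has $\ell_1$-norm at most 2.

(ii) Each edge of the image is parallel to the image of a root, which is an integer vector of $\ell_1$-norm at most 2. □

**Lemma 2.4.** *Let $P$ be bisubmodular, $w\in\mathbb Z^V$, and $q\in P$. Some maximizer $q'$ of $w$ on $P$ satisfies $\|q'-q\|_1\le2(h_P(w)-w^Tq)$.*

*Proof.* If $q$ is a vertex, follow an edge path along which $w$ increases. Each edge has the form $\alpha r$ with $\alpha>0$, $w^Tr\ge1$, and $\|r\|_1\le2$. The general case follows by taking convex combinations. □

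A *long step in a polytope* $P$ is a move from $p\in P$ to $p+\alpha r\in P$, where $r\in R$ and $\alpha>0$. A *long step in a jump system* $J$ is a move from $p\in J$ to $p+\alpha r\in J$, where $r\in R$ and $\alpha$ is a positive integer. If $r\notin N_1$, we also require $p+\beta r\in J$ for $\beta=0,1,\dots,\alpha$. Thus every exchange is a long step, and every long step in $J$ is a run of exchanges in one direction.

A *walk* is a sequence of consecutive long steps. It is *monotone* if each component is nondecreasing or nonincreasing along it. Let $T(n)$ be the least number such that any two points of any jump system with at most $n$ components are joined by a monotone walk with at most $T(n)$ steps.

**Proposition 2.5** (essentially [20]). $T(n)\le n(n+1)/2$.

*Proof.* We may assume $x\le y$ and $J\subseteq[x,y]$. Fix $u\in V$. Starting from $x$, the procedure UPPER_BOUND of [20] moves as far as possible along $\chi_u$, and then along $\chi_u+\chi_v$ and $\chi_u-\chi_v$ for each $v\ne u$ in turn. By [20, Theorem 3.3 and Lemmas 3.6, 3.7, 3.12], its nontrivial moves are long steps and it ends at a maximizer of the $u$-component. Moreover, each point $p$ reached after the first move satisfies
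$$q(u)-p(u)\le\sum_{v\ne u}|q(v)-p(v)|\qquad(q\in J).$$
Let $\beta$ and $\gamma$ be the lengths of the two moves for $v$. Since $J\subseteq[x,y]$, we have $\gamma\le\beta$. The inequality gives $\beta+\gamma\le\beta-\gamma$, so $\gamma=0$. Hence a monotone walk with at most $n$ steps reaches a point $q$ with $q(u)=y(u)$. Continue in $J\cap[q,y]$, which has at most $n-1$ free components. □

The greedy algorithm can really use quadratically many steps. Take the integer points of the permutohedron, start at $(1,2,\dots,n)$, and scan the elements in increasing order. The algorithm then reaches $(n,\dots,2,1)$ by $n(n-1)/2$ transpositions.

## 3. Approximate Orderability of Bisubmodular Polytopes

### 3.1. The Decomposition Theorem

A root $r$ *conforms* to a vector $d$ if $r(v)d(v)>0$ whenever $r(v)\neq0$.

**Theorem 3.1.** *There is $C=C(n)=O(\log^2n)$ with the following property. For every bisubmodular polytope $P\subseteq\mathbb R^V$ and all $x,y\in P$, there is a decomposition*
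$$y-x=\sum_{i=1}^m\lambda_ir_i,\qquad m=O(n),$$
*with $\lambda_i>0$ and roots $r_i$ conforming to $y-x$, such that*
$$\frac{x+y}2+\frac1C\sum_{i=1}^m\theta_i\lambda_ir_i\in P\qquad\text{for all }\theta\in[-1,1]^m.\tag{3.1}$$

The proof is given in Section 3.2. By Proposition 2.1, condition (3.1) is equivalent to
$$\sum_{i=1}^m\lambda_i|a^Tr_i|\le C\Big(h_P(a)-a^T\frac{x+y}2\Big)\qquad(a\in\mathcal S).\tag{3.2}$$

**Corollary 3.2.** *Let $A$ and $B$ be bases of a matroid on $V$ with rank function $\rho$. There is a doubly stochastic matrix $\lambda$ on $(A\setminus B)\times(B\setminus A)$ with $O(n)$ nonzero entries such that, for all $X\subseteq V$,*
$$\sum_{(u,v):\,|\{u,v\}\cap X|=1}\lambda_{uv}\le C\Big(\rho(X)-\frac{|A\cap X|+|B\cap X|}2\Big).$$

*Proof.* Apply Theorem 3.1 to the base polytope with $x=\chi_A$ and $y=\chi_B$. By (3.2) for $a=\chi_V$, each $r_i$ has component sum zero. Hence $r_i=\chi_v-\chi_u$ with $u\in A\setminus B$ and $v\in B\setminus A$. Now use (3.2) for $a=\chi_X$. □

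Strong base orderability means that a permutation matrix works with $C=2$. This value is impossible in general, even for doubly stochastic matrices. Indeed, with $C=2$, both $A-u+v$ and $B-v+u$ are bases whenever $\lambda_{uv}>0$. Birkhoff's theorem would then make the matroid base orderable, which the graphic matroid of $K_4$ is not.

The key to Theorem 3.1 is the next inequality. Call $\psi\in\mathbb R^V$ *adapted* to a family $\mathcal A\subseteq\mathcal S$ if $\psi^Tr=0$ for every root $r$ orthogonal to all members of $\mathcal A$. When $\mathcal A$ consists of characteristic vectors of sets, this says that $\psi$ is constant on the cells of their Venn diagram and vanishes outside their union.

**Theorem 3.3.** *Let $P$ be a bisubmodular polytope containing $d$ and $-d$. If $\psi$ is adapted to $\mathcal A\subseteq\mathcal S$, then*
$$\psi^Td\le24\,\|\psi\|_\infty\sum_{a\in\mathcal A}h_P(a).$$

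The point is that the constant depends on neither $n$ nor $|\mathcal A|$.

### 3.2. Proofs

#### 3.2.1. The Inequality for Adapted Vectors

We first bound the diameter of a bisubmodular polytope by its mean width.

**Lemma 3.4.** *Let $Q$ be a bisubmodular polytope and $\varepsilon$ a uniformly random vector with entries $\pm1$. Then $\|p-q\|_1\le4\,\mathbb E\,h_Q(\varepsilon)$ for all $p,q\in Q$.*

*Proof.* We process the components in a fixed order, modifying $p$ and $q$. At component $v$, put $\delta_v=|p(v)-q(v)|$ and $c_v=(p(v)+q(v))/2$, and then reveal $\varepsilon(v)$. Name the two points so that $\varepsilon(v)p(v)\le\varepsilon(v)q(v)$.

Apply Lemma 2.4 to $Q\cap[p,q]$ and $w=\varepsilon(v)\chi_v$. It gives $p'\in Q\cap[p,q]$ with $p'(v)=q(v)$ and $\|p'-p\|_1\le2\delta_v$. Replace $p$ by $p'$. Components in which the two points already agree never change again.

At the end the two points coincide in some $g\in Q$, and $\varepsilon(v)g(v)=\varepsilon(v)c_v+\delta_v/2$ for all $v$. Since $c_v$ is independent of $\varepsilon(v)$,
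$$\mathbb E\,h_Q(\varepsilon)\ge\mathbb E\,\varepsilon^Tg=\tfrac12\,\mathbb E\sum_v\delta_v .$$
The distance between the points drops by at most $2\delta_v$ at component $v$. So $2\sum_v\delta_v$ is at least their initial distance. □

We now prove Theorem 3.3. Write $h=h_P$ and $\mathcal A=\{a_1,\dots,a_k\}$. Since $\mathbf 0\in P$, we have $h\ge0$. If $\mathcal A$ contains no nonzero vector, then $\psi=\mathbf 0$, so assume that it contains one.

Let $a_0(v)$ be the first nonzero entry of $a_1(v),\dots,a_k(v)$, or $0$ if there is none. Then $a_0=b_1$, where $b_k=a_k$ and $b_i=a_i\sqcup(a_i\sqcup b_{i+1})$. By (2.1), $h(a_0)\le2\sum_{i\ge1}h(a_i)$, and therefore
$$H:=\sum_{i=0}^kh(a_i)\le3\sum_{i=1}^kh(a_i).\tag{3.3}$$
Reflecting coordinates, we may assume $a_0=\chi_{U_0}$ for a set $U_0$. For $j=0,\dots,k$, we use the following notation.

- $\Pi_j$ is the partition of $U_0$ according to the values of $a_1,\dots,a_j$. In particular, $\Pi_0=\{U_0\}$.
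- $\xi_j$ is the random vector that vanishes outside $U_0$ and takes an independent uniform value $\pm1$ on each class of $\Pi_j$.
- $m_j(Q)=\mathbb E\,h_Q(\xi_j)$ for a polytope $Q$.
- $w_j=a_0+\dots+a_j$, and $F_j$ is the face of $P$ on which $w_j$ is maximized.

**Lemma 3.5.** *Let $1\le j\le k$. If $a_j^Tq$ is constant on a bisubmodular polytope $G$, then $m_j(G)\le m_{j-1}(G)$.*

*Proof.* Let $U$ be the support of $a_j$. Every edge of $G$ is parallel to a root orthogonal to $a_j$. Such a root is supported either in $U$ or in $V\setminus U$. By the edge criterion for optimality, a vertex maximizing a vector $\xi$ therefore maximizes both $\xi|_U$ and $\xi|_{V\setminus U}$. Thus
$$h_G(\xi)=h_G(\xi|_U)+h_G(\xi|_{V\setminus U}).$$
The restrictions of $\xi_{j-1}$ and $\xi_j$ to $V\setminus U$ have the same distribution, so it remains to compare the first terms.

The function $f(X)=h_G(a_j|_X)$ on subsets of $U$ is submodular by Proposition 2.1. Suppose that $\xi$ takes values $\pm1$ on $U$, and put $X=\{v\in U\mid\xi(v)=a_j(v)\}$. Then $\xi|_U=2a_j|_X-a_j$. Since $a_j$ is constant on $G$, we get $h_G(\xi|_U)=2f(X)-f(U)$.

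For $K\in\Pi_{j-1}$, let $K^+$ and $K^-$ be the subsets of $K$ on which $a_j$ equals $+1$ and $-1$. For $\xi=\xi_{j-1}$, the set $X$ contains one of $K^+,K^-$, chosen uniformly. For $\xi=\xi_j$, it contains each of them independently with probability $1/2$. In both cases, different classes $K$ behave independently. For $Y\subseteq U\setminus K$, submodularity gives
$$f(Y)+f(Y\cup K^+\cup K^-)\le f(Y\cup K^+)+f(Y\cup K^-).$$
Hence switching one class from the first rule to the second does not increase $\mathbb Ef(X)$. Switch the classes one at a time. □

**Lemma 3.6.** $m_k(F_k)\le4\,(H-h(w_k))$.

*Proof.* Since $\xi_0=\pm a_0$ and $a_0$ is constant on $F_0$, we have $m_0(F_0)=0$. For $j\ge1$, put $\gamma_j=h(w_{j-1})+h(a_j)-h(w_j)$. Every $q\in F_j$ satisfies
$$\big(h(w_{j-1})-w_{j-1}^Tq\big)+\big(h(a_j)-a_j^Tq\big)=\gamma_j ,$$
and both summands are nonnegative.

Let $G$ be the face of $F_j$ on which $a_j$ is maximized. By Lemma 2.4 applied in $F_j$, every point of $F_j$ is within $\ell_1$-distance $2\gamma_j$ of $G$. By the same lemma applied in $P$, every point of $G$ is within distance $2\gamma_j$ of $F_{j-1}$. The random vectors have entries in $[-1,1]$, so Lemma 3.5 yields
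$$m_j(F_j)\le m_j(G)+2\gamma_j\le m_{j-1}(G)+2\gamma_j\le m_{j-1}(F_{j-1})+4\gamma_j .$$
Finally, $\sum_{j=1}^k\gamma_j=H-h(w_k)$. □

By Lemma 2.4, there are $q,q'\in F_k$ with
$$\|q-d\|_1\le2(h(w_k)-w_k^Td),\qquad\|q'+d\|_1\le2(h(w_k)+w_k^Td).$$
Let $Q$ be the image of $F_k$ under the map of Lemma 2.3 (ii) for $\Pi_k$. Then $\mathbb E\,h_Q(\varepsilon)=m_k(F_k)$, and Lemmas 3.4 and 3.6 give
$$\sum_{K\in\Pi_k}|q(K)-q'(K)|\le16\,(H-h(w_k)).$$
The adapted vector $\psi$ vanishes outside $U_0$ and is constant on each class of $\Pi_k$. Consequently,
$$2\psi^Td\le\|\psi\|_\infty\big(16(H-h(w_k))+4h(w_k)\big)\le16H\|\psi\|_\infty .$$
Together with (3.3), this proves Theorem 3.3.

#### 3.2.2. A Decomposition by Duality

We turn to Theorem 3.1. Translate $P$ so that $x=-d$ and $y=d$, and write $h=h_P\ge0$. Put
$$L=4\ln(4n^2),\qquad C_0=432\,L\,(2+\log(4n^2))=O(\log^2n).$$

**Lemma 3.7.** *There is $\lambda\in\mathbb R^R$ with $\lambda\ge\mathbf 0$ such that*
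$$\sum_{r\in R}\lambda_rr=d,\qquad\sum_{r\in R}\lambda_r|a^Tr|\le C_0h(a)\quad(a\in\mathcal S).\tag{3.4}$$

*Proof.* Let $\mu_a\ge0$ $(a\in\mathcal S)$ and $\varphi\in\mathbb R^V$ satisfy
$$|\varphi^Tr|\le N(r):=\sum_a\mu_a|a^Tr|\qquad(r\in R).$$
By Farkas' lemma, it suffices to show $\varphi^Td\le C_0\sum_a\mu_ah(a)$. There are $n^2$ roots up to sign. Minimizing $\sum_a\mu_ah(a)$ while keeping all values $N(r)$ fixed, we may assume that at most $n^2$ of the $\mu_a$ are positive.

For $j\in\mathbb Z$ and $a\in\mathcal S$, define
$$\pi_j(a)=\begin{cases}\min\{1,\,L\mu_a/2^j\}&(\mu_a\ge2^j/(4n^2)),\\0&(\text{otherwise}).\end{cases}$$

*Claim.* For each $j$ there is a family $\mathcal A_j\subseteq\{a\mid\pi_j(a)>0\}$ such that

(a) every root $r$ orthogonal to all of $\mathcal A_j$ has $N(r)\le2^j$;

(b) $c_j:=\sum_{a\in\mathcal A_j}h(a)\le2\sum_a\pi_j(a)h(a)$.

To see this, include each $a$ independently with probability $\pi_j(a)$. Let $r$ be a root with $N(r)>2^j$. The vectors with $\pi_j(a)=0$ contribute at most $2^j/2$ to $N(r)$. Hence the remaining vectors with $a^Tr\ne0$ have total weight $\mu$ at least $2^j/4$. The probability that none of them is included is at most $e^{-L/4}=1/(4n^2)$. So (a) fails with probability at most $1/4$. By Markov's inequality, (b) fails with probability at most $1/2$. This proves the claim.

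Next we approximate $\varphi$ by a vector adapted to $\mathcal A_j$. Call $s,t\in N_1\cup\{\mathbf 0\}$ equivalent if $a^Ts=a^Tt$ for all $a\in\mathcal A_j$. The average of $\varphi^Tt$ over the class of $s$ is an odd function of $s$. It therefore equals $\varphi_j^Ts$ for some vector $\varphi_j$.

Every root is a difference of two members of $N_1\cup\{\mathbf 0\}$, so $\varphi_j$ is adapted to $\mathcal A_j$. The difference of two equivalent members is zero, a root, or twice a root, and is orthogonal to $\mathcal A_j$. Thus (a) implies $\|\varphi-\varphi_j\|_\infty\le2^{j+1}$.

For large $j$, we have $\mathcal A_j=\emptyset$ and $\varphi_j=\mathbf 0$. It follows that
$$\varphi=\sum_{j\in\mathbb Z}(\varphi_j-\varphi_{j+1}).$$
The $j$th term is adapted to $\mathcal A_j\cup\mathcal A_{j+1}$ and has $\ell_\infty$-norm at most $6\cdot2^j$. Theorem 3.3 and (b) give
$$\varphi^Td\le144\sum_j2^j(c_j+c_{j+1})=216\sum_j2^jc_j\le432\sum_ah(a)\sum_j2^j\pi_j(a).$$
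In the inner sum, the indices with $2^j\le L\mu_a$ contribute at most $2L\mu_a$. Every other nonzero term equals $L\mu_a$ and satisfies $L\mu_a<2^j\le4n^2\mu_a$. There are at most $\log(4n^2)$ such terms. Hence $\varphi^Td\le C_0\sum_a\mu_ah(a)$. □

Among the nonnegative solutions of (3.4), choose one minimizing $\sum_r\lambda_r\|r\|_1$. Suppose that two roots $r,r'$ in its support have opposite signs in some component. Then $r+r'$ is zero, a root, or twice a root, and $\|r+r'\|_1<\|r\|_1+\|r'\|_1$. Replacing a small amount of $r$ and $r'$ by their sum preserves (3.4), by the triangle inequality, and contradicts minimality. So no cancellation occurs, and all roots in the support conform to $d$.

#### 3.2.3. Reduction to Linearly Many Roots

We use the following result.

**Theorem 3.8** ([13, Theorem 1.2] with $\epsilon=1/2$). *Let $A_1,\dots,A_\ell$ be positive semidefinite $n\times n$ matrices with $\sum_iA_i\preceq I$, and let $\mathcal H\subseteq\mathbb R^\ell$ be a subspace of codimension at most $n$. There is a nonnegative $s\in\mathbb R^\ell$ with $O(n)$ nonzero entries such that $s-\mathbf 1\in\mathcal H$ and $\|\sum_i(s_i-1)A_i\|_{\rm op}\le1/2$.*

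Let $r$ range over the support of $\lambda$. Put $M=\sum_r\lambda_rrr^T$, and let $B$ be the pseudoinverse of $M^{1/2}$. Apply Theorem 3.8 to
$$A_r=\lambda_rBrr^TB,\qquad\mathcal H=\Big\{s\ \Big|\ \sum_rs_r\lambda_rr=\mathbf 0\Big\}.$$
The weights $\lambda'_r=s_r\lambda_r$ have support of size $O(n)$ and satisfy $\sum_r\lambda'_rr=d$. Evaluating the matrix inequality at $M^{1/2}a$ gives $\sum_r\lambda'_r(a^Tr)^2\le\frac32\sum_r\lambda_r(a^Tr)^2$.

For $a\in\mathcal S$, the number $a^Tr$ lies in $\{0,\pm1,\pm2\}$, so $|a^Tr|\le(a^Tr)^2\le2|a^Tr|$. Therefore
$$\sum_r\lambda'_r|a^Tr|\le3\sum_r\lambda_r|a^Tr|\le3C_0h(a).$$
Since $y-x=2d$, the weights $2\lambda'_r$ satisfy (3.2) with $C=6C_0$. This completes the proof of Theorem 3.1.

## 4. Walks with Few Long Steps

### 4.1. Walks on Bisubmodular Polytopes

**Theorem 4.1.** *Any two points of a bisubmodular polytope $P\subseteq\mathbb R^V$ are joined by a monotone walk in $P$ with $O(n\log^3n)$ long steps.*

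Theorem 3.1 provides room to move in proportion to the distance from the ends of the segment. The next lemma, proved in Section 4.4.1, lets the walk leave an end.

**Lemma 4.2.** *Let $P$ be bisubmodular, $x,y\in P$, and $\tau=1/(4n^4)$. There is a monotone walk in $P$ from $x$ to $x+\tau(y-x)$ with at most $n+1$ steps.*

*Proof of Theorem 4.1.* Put $z_t=x+t(y-x)$ and take the decomposition of Theorem 3.1. For $0<t\le1/2$, we have $z_t=(1-2t)x+2tz_{1/2}$. By convexity and (3.1),
$$z_t+\frac{2t}C\sum_{i=1}^m\theta_i\lambda_ir_i\in P\qquad(\theta\in[0,1]^m).$$
Let $t<t'\le t(1+2/C)$. Raise $\theta_1,\dots,\theta_m$ one after another from $0$ to $C(t'-t)/(2t)$. This is a walk from $z_t$ to $z_{t'}$ with $m=O(n)$ steps, all conforming to $y-x$.

Lemma 4.2 leads from $x$ to $z_\tau$. Then $O(C\log(1/\tau))=O(\log^3n)$ of the above walks lead to $z_{1/2}$. Construct a walk from $y$ to $z_{1/2}$ in the same way and reverse it. □

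### 4.2. Walks on Jump Systems

**Theorem 4.3.** *Any two points of a jump system $J\subseteq\mathbb Z^V$ are joined by a monotone walk in $J$ with at most $n\cdot2^{O(\sqrt{\log n\log\log n})}$ long steps.*

A walk in $\operatorname{conv}(J)$ may pass through fractional points and holes of $J$. Rounding each of its points separately could cost order $n$ exchanges per step. We round only occasionally, and treat the part between two roundings recursively. Let $W(n)=O(n\log^3n)$ be the bound of Theorem 4.1, taken nondecreasing in $n$.

**Lemma 4.4.** *For $2\le m<n$,*
$$T(n)\le\left\lceil\frac{W(n)}{\lfloor m/2\rfloor}\right\rceil\big(6n+T(m)\big).$$

*Proof.* We may assume $x\le y$ and $J\subseteq[x,y]$. By Proposition 2.2 (i) and Theorem 4.1, there is a monotone walk from $x$ to $y$ in $\operatorname{conv}(J)$ with at most $W(n)$ steps. Cut it into $K\le\lceil W(n)/\lfloor m/2\rfloor\rceil$ pieces of at most $\lfloor m/2\rfloor$ steps each. Let $x=z_0\le z_1\le\dots\le z_K=y$ be the ends of the pieces. Then $z_i-z_{i-1}$ is supported on a set $U_i$ with $|U_i|\le m$.

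We construct points $x=p_0\le p_1\le\dots\le p_K=y$ of $J$ with
$$p_i\le\lfloor z_i\rfloor+\mathbf 1,\qquad\|p_i-z_i\|_1\le3n.\tag{4.1}$$
Let $0<i<K$, and suppose that $p_{i-1}$ has been constructed. Proposition 2.2 (ii) gives $b\in J$ with $\lfloor z_i\rfloor\le b\le\lfloor z_i\rfloor+\mathbf 1$. Note that $p_{i-1}\le\lfloor z_i\rfloor+\mathbf 1\le b+\mathbf 1$.

While $b(v)<p_{i-1}(v)$ for some $v$, apply to $b$ an exchange toward $p_{i-1}$ with $\chi_v$. There are at most $n$ such exchanges. Each moves $b$ by at most 2 in $\ell_1$-norm and preserves $b\le\lfloor z_i\rfloor+\mathbf 1$. The resulting point $p_i$ satisfies $p_i\ge p_{i-1}$ and (4.1). Finally, $p_{K-1}\le y$ because $J\subseteq[x,y]$.

It remains to walk from $p_{i-1}$ to $p_i$. By (4.1), we have $(p_i-p_{i-1})(V\setminus U_i)\le6n$. So at most $6n$ exchanges toward $p_i$, each with some $\chi_v$ for $v\notin U_i$, lead from $p_{i-1}$ to a point $p$ that agrees with $p_i$ outside $U_i$. The jump system $J\cap[p,p_i]$ has at most $m$ free components. Hence $T(m)$ further steps lead monotonically to $p_i$. □

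*Proof of Theorem 4.3.* Let $n$ be large, and put $\kappa=\lceil2^{\sqrt{\log n\log\log n}}\rceil$ and $n_i=\lceil n/\kappa^i\rceil$. Let $\ell$ be the first index with $n_\ell\le\kappa$. Then $\ell\le\lceil\log n/\log\kappa\rceil$.

For $i<\ell$, we have $2\le n_{i+1}<n_i\le\kappa n_{i+1}$. Apply Lemma 4.4 to $n_i$ and $m=n_{i+1}$. Its first factor is at most $\Gamma n_i/n_{i+1}$, for some $\Gamma=O(\log^3n)$ with $\Gamma\ge1$. Thus $t_i=T(n_i)/n_i$ satisfies
$$t_i\le\Gamma\,(6\kappa+t_{i+1}).$$
Proposition 2.5 gives $t_\ell\le\kappa$, so $t_0\le\kappa(7\Gamma)^\ell$ by induction. Therefore
$$\log t_0\le\log\kappa+O(\ell\log\log n)=O\big(\sqrt{\log n\log\log n}\big).\qquad\square$$

### 4.3. Application to Linear Optimization

A monotone walk to an optimal solution may worsen the objective on the way. This can be avoided at the cost of a logarithmic factor.

**Theorem 4.5.** *Let $J\subseteq\mathbb Z^V$ be a finite jump system, $w\in\mathbb R^V$, and $x\in J$. There is a walk in $J$ from $x$ to a minimizer of $w^Tq$ with at most $n\cdot2^{O(\sqrt{\log n\log\log n})}$ long steps, none of which increases $w^Tq$.*

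This walk need not be monotone. For $X\subseteq V$, let $J^X$ be the set of maximizers of $q(X)$ on $J$. The following lemma is proved in Section 4.4.2.

**Lemma 4.6.** *Let $J$ be a finite jump system and $X\subseteq V$.*

(i) *From any $x\in J$, some point of $J^X$ can be reached by at most $2T(n)$ long steps whose directions $r$ all satisfy $r(X)>0$.*

(ii) *If $p,q\in J^X$, then $q|_X+p|_{V\setminus X}\in J^X$.*

*Proof of Theorem 4.5.* We treat maximization, and assume $w\ge\mathbf 0$ by reflection. Perturb $w$ so that its entries become positive and distinct. If the perturbation is small, then new maximizers are old maximizers, and a root that increases the new objective does not decrease the old one. So we may assume that $w$ has positive distinct entries.

Let $X$ consist of the $\lceil n/2\rceil$ elements of largest weight. Every root $r$ with $r(X)>0$ has $w^Tr>0$. No root is orthogonal to $w$, so the maximizer $y^*$ of $w$ is a vertex of $\operatorname{conv}(J)$. No edge leaving this vertex increases $q(X)$, and hence $y^*\in J^X$.

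The walk has three parts. First use Lemma 4.6 (i) to reach some $y\in J^X$. Then fix the components outside $X$, and walk recursively to the maximizer $y'$ of $w$ in this section of $J$. Finally, fix the components in $X$ and walk recursively to the maximizer in that section.

We check that the last point is optimal. By the edge argument above, $y'$ maximizes $q(X)$ in its section, so $y'\in J^X$. By Lemma 4.6 (ii), that section contains $y^*|_X+y|_{V\setminus X}$. Hence $w^T(y'|_X)\ge w^T(y^*|_X)$. By Lemma 4.6 (ii) again, $y'|_X+y^*|_{V\setminus X}$ belongs to $J$. This point is therefore optimal, and it lies in the second section.

The number of steps satisfies $S(1)\le1$ and $S(n)\le2T(n)+S(\lceil n/2\rceil)+S(\lfloor n/2\rfloor)$. The recursion has depth $O(\log n)$, and the ground sets at each depth are disjoint. The bound follows from Theorem 4.3. □

### 4.4. Proofs

#### 4.4.1. Leaving an End of the Segment

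We prove Lemma 4.2. By reflection, translation, and Lemma 2.3 (i), we may assume $x=\mathbf 0\le y$ and $P\subseteq[\mathbf 0,y]$. Write $h=h_P\ge0$.

For each root $r$, put $c_r=\max\{c\mid cr\in P\}$. This is zero unless $r\ge\mathbf 0$. Some inequality of Proposition 2.1 blocks the direction $r$ at $c_rr$. Hence there is $b_r\in\mathcal S$ with
$$b_r^Tr\ge1,\qquad h(b_r)=c_r\,b_r^Tr\le2c_r .$$

**Lemma 4.7.** *Let $a\in\mathcal S$ be nonzero, and put $c=\max\{c_r\mid r\in R,\ a^Tr>0\}$. Then $h(a)\le4n^2c$.*

*Proof.* Fix $u$ with $a(u)\ne0$, and put $s=a(u)\chi_u$ and $b=b_s$. Then $b(u)=a(u)$ and $h(b)\le2c$.

Consider an element $v$ with $b(v)\notin\{0,a(v)\}$. The root $r=s-b(v)\chi_v$ has $a^Tr>0$, so $h(b_r)\le2c$. Since $b_r^Tr\ge1$, one of the following holds:

- $b_r(u)=a(u)$ and $b_r(v)\ne b(v)$. In this case put $b^v=b_r$.
- $b_r(u)=0$ and $b_r(v)=-b(v)$. In this case put $b^v=b\sqcup b_r$.

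In both cases $b^v(u)=a(u)$ and $b^v(v)\ne b(v)$, and $h(b^v)\le4c$ by (2.1).

Let $a^u$ be the $\sqcap$-product of $b$ and all the $b^v$. Then $a^u(u)=a(u)$, and $a^u(v)\in\{0,a(v)\}$ for every $v$. By (2.1), $h(a^u)\le4nc$. The $\sqcup$-product of the vectors $a^u$ is $a$, so $h(a)\le4n^2c$. □

Let $Z=\sum_{r\in R}[0,c_r]\,r$. This polytope is bisubmodular, with $h_Z(a)=\sum_rc_r\max\{a^Tr,0\}$. By Lemma 4.7,
$$a^Ty\le h(a)\le4n^2h_Z(a)\qquad(a\in\mathcal S).$$
Hence $y\in4n^2Z$ by Proposition 2.1. At most $n^2$ of the $c_r$ are positive, so $\tau y$ lies in the convex hull of $\mathbf 0$ and the points $c_rr$.

By Carathéodory's theorem, $\tau y$ is a sum of at most $n+1$ terms $\alpha_rc_rr$ with $\alpha_r\ge0$ and $\sum_r\alpha_r\le1$. All partial sums lie in the same convex hull, and hence in $P$. All terms are nonnegative, so the partial sums form a monotone walk. This proves Lemma 4.2.

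#### 4.4.2. Maximizing a Partial Sum

We prove Lemma 4.6, starting with (ii). Let $p,q\in J^X$, and suppose that $p(u)<q(u)$ for some $u\in X$. Since $p(X)$ is maximum, an exchange toward $q$ with $\chi_u$ must also decrease a component in $X$. So it stays in $J^X$ and changes nothing outside $X$. Repeat this until $p\ge q$ on $X$. As $p(X)=q(X)$, the two points then agree on $X$. This proves (ii).

For (i), let $x'$ be componentwise maximal among the points $q\in J$ with $q\ge x$ that agree with $x$ outside $X$. A monotone walk from $x$ to $x'$ uses only directions with $r(X)>0$, and $T(n)$ steps suffice.

Let $y\in J^X$ be nearest to $x'$ in $\ell_1$-norm. Then $y\ge x'$ on $X$. Otherwise, an exchange from $y$ toward $x'$ with some $\chi_u$, $u\in X$, would give a nearer point of $J^X$. Reflecting coordinates outside $X$, we may assume $y\ge x'$. Put
$$J'=J\cap[x',y],\qquad a=\chi_X-\chi_{V\setminus X}.$$
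Call $s\in N_1$ *positive* if $a^Ts=1$ and *negative* if $a^Ts=-1$. An exchange with a positive $s$ never decreases $a^Tq$.

*Claim 1.* Both $x'$ and $y$ maximize $a^Tq$ on $J'$.

Let $q\in J'$. Exchanges toward $x'$ with the positive vectors $-\chi_v$, $v\notin X$, lead from $q$ to a point of $J'$ that agrees with $x'$ outside $X$. By maximality, this point is $x'$. Hence $a^Tq\le a^Tx'$.

Similarly, exchanges toward $y$ with the positive vectors $\chi_u$, $u\in X$, lead from $x'$ to a point of $J'$ that agrees with $y$ on $X$. By the choice of $y$, this point is $y$. Hence $a^Tx'\le a^Ty$.

*Claim 2.* The set $J''$ of maximizers of $a^Tq$ on $J'$ is a jump system.

This is a special case of the corresponding fact for faces (cf. [14]), and we include the short argument. Let $p,q\in J''$ and $s\in\operatorname{inc}(p,q)$. If $s$ is positive, then the exchange in $J'$ must add a negative $t$ as well, and so it stays in $J''$.

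If $s$ is negative, then $-s$ is a positive member of $\operatorname{inc}(q,p)$. Apply the first case repeatedly to move $q$ toward $p$, using up all positive increments except one unit of $-s$. The resulting point lies in $J''\cap[p,q]$. It has the form $p+s+t$ with $t\in\operatorname{inc}(p+s,q)$, as required.

By the two claims, there is a monotone walk in $J''$ from $x'$ to $y$ with at most $T(n)$ steps. Its directions are nonnegative roots orthogonal to $a$. They have the form $\chi_u+\chi_v$ with $u\in X$ and $v\notin X$, and thus satisfy $r(X)>0$. Reflections outside $X$ do not affect this property. This proves Lemma 4.6.
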